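# Stochastic $\ell_p$ Steepest Descent at Every Batch Size: Tight Rates Without Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2025) showed that stochastic $\ell_p$ steepest descent finds stationary points of $\ell_p$-smooth nonconvex functions, provided that the stochastic gradients are bounded and the batch size grows with the horizon. For every $2<p<\infty$, we remove both conditions by making the update linear near the origin. The method has no momentum, and we prove a dimension-free complexity bound for every batch size and every noise moment $r\ge2$. We also prove a matching lower bound for all deterministic, coordinate-symmetric rules that see only the current mini-batch gradient. At batch size one and bounded variance, the optimal complexity in this class is $\Theta(\epsilon^{-4-2(p-2)^2/(p(p-1))})$. It drops to $\Theta(\epsilon^{-4})$ exactly when the noise has at least $2p(p-1)/(3p-4)$ moments. As a consequence, under bounded variance, momentum gives a polynomial speedup for every such $p$.

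## 1. Introduction

In Euclidean geometry, SGD attains the optimal $O(\epsilon^{-4})$ complexity for smooth nonconvex problems with one sample per step and no momentum (Ghadimi & Lan, 2013; Arjevani et al., 2023). Steepest descent in other norms is nonlinear in the gradient, so noise biases its updates. The usual remedy is to average away the noise first, with a large batch or a momentum buffer.

Luo et al. (2025) use a large batch in the main theorem behind their optimizer STACEY. Let $q=p/(p-1)$, let $L$ be the $\ell_p$ smoothness constant, $\Delta$ the initial gap, and $\vec\sigma$ the vector of coordinate noise levels. They also assume that every stochastic gradient has $\ell_q$ norm at most $G$. To bring the average of $\mathbb E\|\nabla f(\theta_t)\|_q^q$ below $\epsilon^q$, their bound needs batches of order $\epsilon^{-2q}$ and, with the best step size,

$$O\left(\frac{L\Delta\|\vec\sigma\|_1^2}{\epsilon^4}\Big(\frac G\epsilon\Big)^{4/(p-1)}\right)$$

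samples. (Their accuracy parameter is our $\epsilon^q$.) At a fixed batch size, their error bound does not tend to zero. This raises a question: can momentum-free $\ell_p$ descent converge at an arbitrary batch size, and at what cost?

We answer it up to constants depending on $p$. Suppose the noise has $r\ge2$ moments, and put $K=\|\vec\sigma\|_q/\epsilon$. At batch size $n$, the number of iterations is of order $L\Delta\epsilon^{-2}\,\Gamma(K,n)$, where

$$\Gamma(K,n)=1+\frac{K^2}{n}+\Big(\frac{K^{r/(r-1)}}{n}\Big)^{\gamma},\qquad \gamma=1+\frac{(p-2)^2}{p(p-1)}.\tag{1}$$

**Our Contributions:**

- **Convergence at every batch size.** A coordinate-wise, momentum-free update attains (1) without bounded gradients or symmetric noise (Theorem 1).
- **A matching lower bound.** No symmetric memoryless method does better, whatever its nonlinearity and step-size schedule (Theorem 2).
- **A sharp moment threshold.** In this class, batch size one gives complexity $O(\epsilon^{-4})$ if and only if $r\ge 2p(p-1)/(3p-4)$ (Corollary 1).
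- **A separation from momentum.** At batch size one and bounded variance, momentum beats every method in the class by a factor of order $K^{2(\gamma-1)}$ (Section 4.3).

For example, take $p=3$, the value Luo et al. found best for language models. Their theorem uses $O(\epsilon^{-6})$ samples in batches of order $\epsilon^{-3}$. Theorem 1 uses $O(\epsilon^{-13/3})$ samples, one at a time, and only $O(\epsilon^{-4})$ if the noise has $12/5$ moments.

## 2. Related Work

**Large batches and momentum.** Bernstein et al. (2018) analyzed signSGD with large batches. Cutkosky & Mehta (2020; 2021) showed that momentum can replace them in normalized methods. Later work treats general norms (Pethick et al., 2025) and gives dimension-free bounds for sign and spectral updates (Yu et al., 2026; Tao et al., 2026). In our setting, these arguments give $O(L\Delta\epsilon^{-2}(1+K^2))$ samples for normalized steepest descent, using either momentum or batches of order $K^2$. We regard that rate as known and do not improve its exponent. Our results determine what is possible when neither device is available.

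**Small batches without momentum.** Sign and normalized updates can fail to converge at a fixed batch size (Karimireddy et al., 2019; Yang et al., 2023). They do converge under extra conditions, such as symmetric unimodal noise (Bernstein et al., 2019) or signs that are correct with probability above one half (Safaryan & Richtárik, 2021). For $\ell_p$ updates, Xu & Yang (2026) assume that the expected update is aligned with the gradient. We need only moment bounds. Our control of the bias uses the standard truncation argument for clipped SGD; see Zhang et al. (2020), who also clip coordinate-wise. We know of no published dimension-free guarantee for momentum-free descent with $2<p<\infty$ at a fixed batch size under moment assumptions alone.

**Lower bounds.** Tao et al. (2026) prove tight bounds for signSGD and Muon with momentum, and dimension-dependent lower bounds for SGD. The closest antecedent of our construction is due to Drori & Shamir (2020), who fit an objective to the trajectory of SGD and place noise in fresh directions. Rare, large gradient estimates appear in Arjevani et al. (2023). To these ideas we add noiseless coordinates that imitate the rare estimates. They are what produces the exponent $\gamma$.

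## 3. Preliminaries and Assumptions

Fix $2<p<\infty$ and $q=p/(p-1)$. Positive constants $c,C$ depend only on $p$ and may change between occurrences. Superscripts index coordinates, and $g_t=\nabla f(\theta_t)$.

Let $s(x)=\operatorname{sgn}(x)|x|^{q-1}$, applied coordinate-wise to vectors. Then $\langle v,s(v)\rangle=\|v\|_q^q$ and $\|s(v)\|_p=\|v\|_q^{q-1}$. Direct calculation gives

$$\gamma=(q-1)+\Big(2-\frac4p\Big)=\frac2q-(q-1)\Big(1-\frac2p\Big),\qquad 1<\gamma<\frac2q<2.\tag{2}$$

**Assumption 1 (Smoothness).** For all $x,y\in\mathbb R^d$, $\|\nabla f(x)-\nabla f(y)\|_q\le L\|x-y\|_p$. Also, $f(\theta_0)-\inf f\le\Delta$.

Appendix B shows that this agrees with the smoothness assumption of Luo et al. up to a factor of 3. It implies $\|g_0\|_q^2\le2L\Delta$, so we restrict attention to $\epsilon^2\le L\Delta$. We keep their stationarity measure and aim for

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|_q^q\le\epsilon^q.\tag{3}$$

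We use the Burkholder–Rosenthal inequality (Rosenthal, 1970; Burkholder, 1973). For real martingale differences $\zeta_t$, with $\mathbb E_t$ denoting expectation given the past,

$$\mathbb E\Big|\sum_t\zeta_t\Big|^p\le C\,\mathbb E\Big(\sum_t\mathbb E_t\zeta_t^2\Big)^{p/2}+C\sum_t\mathbb E|\zeta_t|^p.\tag{4}$$

## 4. Stochastic Steepest Descent at Every Batch Size

### 4.1 Analyzing Linearized $\ell_p$ Descent

Let $\operatorname{clip}_M$ be the projection onto $[-M,M]$, and define

$$\phi_M(u)=\operatorname{clip}_M(u)+s\big(u-\operatorname{clip}_M(u)\big).$$

This map is linear up to level $M$ and applies the steepest descent nonlinearity to the excess.

> **Algorithm 1: Linearized Stochastic $\ell_p$ Descent**
>
> **input** $p,\eta,M,n,\theta_0$, and scales $w_1,\dots,w_d>0$
>
> **for** $t=0,\dots,T-1$:
> 1. Let $\tilde g_t$ be the mean of $n$ stochastic gradients at $\theta_t$.
> 2. Set $\theta_{t+1}^{(i)}=\theta_t^{(i)}-\eta\,w_i^{q-1}\phi_M\big(\tilde g_t^{(i)}/w_i\big)$ for all $i$.

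For $M=0$ the scales cancel, and we recover the update $\theta_{t+1}=\theta_t-\eta s(\tilde g_t)$ of Luo et al.

**Assumption 2 (Unbiasedness).** Given the past, the $n$ samples at $\theta_t$ are independent and have mean $g_t$.

**Assumption 3 (Coordinate moments).** For some $r\in[2,\infty)$ and $\sigma_1,\dots,\sigma_d>0$, each sample $\hat g$ satisfies $\mathbb E_t|\hat g^{(i)}-g_t^{(i)}|^r\le\sigma_i^r$ for all $i$.

The case $r=2$ is the variance assumption of Luo et al. Different coordinates of the noise may be arbitrarily dependent.

**Theorem 1 (Main).** *There are $c_0,c_1,C>0$, depending only on $p$, for which the following holds. Under Assumptions 1–3, take any batch size $n\ge1$ and set*

$$\delta=c_0\epsilon,\quad w_i=\frac{\delta\sigma_i}{\|\vec\sigma\|_q},\quad \kappa=\Gamma\Big(\frac{\|\vec\sigma\|_q}{\delta},n\Big)^{1/\gamma},\quad M=12\kappa,\quad \eta=\frac{c_1\delta^{2-q}}{L\kappa^\gamma}.$$

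*Then Algorithm 1 satisfies (3) for every*

$$T\ge C\,\frac{L\Delta}{\epsilon^2}\left[1+\frac{K^2}{n}+\Big(\frac{K^{r/(r-1)}}n\Big)^\gamma\right],\qquad K=\frac{\|\vec\sigma\|_q}{\epsilon}.$$

*Proof Sketch.* The linear region is wide enough to make the bias harmless. After rescaling, the mean update has squared $\ell_p$ norm of order $\kappa^{2-4/p}$ per unit of descent. Its fluctuation has squared norm of order $\kappa^{2/q}$. Applying smoothness at each step would therefore give the exponent $2/q$, which exceeds $\gamma$.

We instead apply smoothness once per window of $k$ steps. By (4), large fluctuations accumulate only like $k^{1/p}$. The second-order cost per step becomes

$$k\kappa^{2-4/p}+k^{2/p-1}\kappa^{2/q}+\kappa^\gamma,$$

where the last term bounds the variance. By (2), the three terms are equal at $k=\kappa^{q-1}$. Appendix A.1 gives the complete proof. $\square$

### 4.2 A Matching Lower Bound

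A *symmetric memoryless method* starts at $\theta_0=0$ and iterates

$$\theta_{t+1}=\theta_t-\Phi_t(\tilde g_t),$$

where the deterministic maps $\Phi_t:\mathbb R^d\to\mathbb R^d$ commute with permutations and sign changes of the coordinates. The maps may be discontinuous, may couple the coordinates, and may depend on all problem parameters.

The class contains SGD, signSGD, clipped SGD, and scaled, unscaled and normalized $\ell_p$ descent, each with any deterministic step-size schedule. It contains Algorithm 1 when the $\sigma_i$ are equal.

**Theorem 2.** *There is $c>0$, depending only on $p$, for which the following holds. Let $r\ge2$, $n\ge1$ and $L,\Delta,K,\epsilon>0$. Suppose that $\epsilon^2\le cL\Delta$ and $1\le T\le cL\Delta\epsilon^{-2}\Gamma(K,n)$. Then there is a dimension $d$ such that every symmetric memoryless method on $\mathbb R^d$ has*

$$\mathbb P\Big[\min_{t<T}\|g_t\|_q\ge2\epsilon\Big]\ge\frac34$$

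*on some instance satisfying Assumptions 1–3 with $\sigma_i=K\epsilon d^{-1/q}$. In particular, (3) fails.*

*Proof Sketch.* Consider the last term of $\Gamma$. The oracle reports the gradient through rare large entries. We add a few noiseless coordinates whose true gradients equal those entries. A symmetric rule must treat both kinds alike, so the added coordinates record the total progress of the method. This record can be read by a linear functional of small dual norm.

Each step also leaves a mark in its own subspace. From the record and the marks we build a smooth staircase that is flat at every iterate but rises between iterates. The rise cancels almost all of the descent. Appendix A.2 gives the complete proof. $\square$

**Corollary 1.** *Let $K\ge1$ and $\epsilon^2\le cL\Delta$. Algorithm 1 attains sample complexity $O(L\Delta\|\vec\sigma\|_q^2\epsilon^{-4})$ for batch sizes*

$$\max\Big\{1,\;K^{(\gamma r/(r-1)-2)/(\gamma-1)}\Big\}\lesssim n\lesssim K^2.$$

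*Outside this range, no symmetric memoryless method attains it uniformly in $d$. The range contains $n=1$ for all $K$ if and only if $r\ge2p(p-1)/(3p-4)$.*

*Proof.* By Theorems 1 and 2, the condition is $n\Gamma(K,n)\lesssim K^2$, which gives the stated range. Finally, $\gamma r/(r-1)\le2$ is equivalent to $r\ge2/(2-\gamma)=2p(p-1)/(3p-4)$. $\square$

### 4.3 Acceleration by Momentum

If the coupling weight, weight decay and stabilizer of STACEY are zero and $\beta_1=\beta_2=1-a$, the method becomes

$$m_{t+1}=(1-a)m_t+a\tilde g_t,\qquad\theta_{t+1}=\theta_t-\eta s(m_{t+1}),\qquad m_0=0.\tag{5}$$

Lu et al. (2026) analyze this update, up to rescaling, with bounded gradients and a possibly biased oracle. Their bound has a nonvanishing noise term. The next theorem adapts the argument of Cutkosky & Mehta (2020) to show that (5) matches the known rate of normalized methods. It is proved in Appendix A.3.

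**Theorem 3.** *Under Assumptions 1–3, set $a=\min\{1,n/(64K^2)\}$ and $\eta=a(\epsilon/8)^{2-q}/(4L)$. Then (5) satisfies (3) for every $T\ge256L\Delta/(a\epsilon^2)$.*

For $r=2$, $n=1$ and $K\ge1$, this is $O(L\Delta\epsilon^{-2}K^2)$ samples. Theorem 2 shows that every symmetric memoryless method needs $\Omega(L\Delta\epsilon^{-2}K^{2\gamma})$. There is no such gap in Euclidean geometry, where SGD is already optimal.

For $n=\lceil64K^2\rceil$ we have $a=1$, so (5) is exactly the algorithm in the main theorem of Luo et al. That algorithm therefore needs only $O(L\Delta\epsilon^{-2}(1+K^2))$ samples, with no gradient bound.

## 5. Conclusion

We have determined the dimension-free complexity of symmetric memoryless methods under $\ell_p$ smoothness for all $2<p<\infty$, all batch sizes, and all moment orders $r\ge2$.

The results have several limits. Algorithm 1 needs the bounds $\sigma_i$ as input. The lower bound concerns high dimension and does not cover randomized or asymmetric rules. The speedup in Section 4.3 comes from momentum alone, and we leave open whether the primal-dual coupling in STACEY gives a further provable gain.

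## A. Proofs

### A.1 Complete Proof for Theorem 1

We treat $\delta\in(0,\epsilon]$ as free and choose it last. No constant depends on it. Write $\phi=\phi_M$ and $K_0=\|\vec\sigma\|_q/\delta$. The definition of $\kappa$ gives

$$\kappa\ge1,\qquad K_0^2/n\le\kappa^\gamma,\qquad K_0^r\le(n\kappa)^{r-1}.\tag{6}$$

The two scalar estimates we need, Lemmas 4 and 5, follow the main argument.

**Rescaling.** The weights $\mu_i=(w_i/\delta)^q$ sum to one. In this proof, $\langle\cdot,\cdot\rangle$ and $|\cdot|_\nu$ denote the inner product and the $L^\nu$ norm with respect to $\mu$. Put

$$\theta^{(i)}=\eta w_i^{q-1}x^{(i)},\qquad F(x)=\frac{f(\theta)}{\eta\delta^q}.$$

The gradient of $F$ in this inner product is $u^{(i)}=\partial_if(\theta)/w_i$. Moreover, $\|\nabla f(\theta)\|_q=\delta|u|_q$ and $\|\theta\|_p=\eta\delta^{q-1}|x|_p$. Hence $u$ is Lipschitz from $|\cdot|_p$ to $|\cdot|_q$ with constant

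$$\Lambda=L\eta\delta^{q-2}=c_1\kappa^{-\gamma}.$$

The algorithm becomes $x_{t+1}=x_t-\phi(u_t+\xi_t)$. Given the past, each coordinate of $\xi_t$ is a mean of $n$ independent centered variables with $r$-th absolute moments at most $K_0^r$. Since $|\phi(y)|\le|y|+1$, all iterates are square integrable.

**One step.** Define

$$b_t=\mathbb E_t\phi(u_t+\xi_t),\qquad\zeta_t=\phi(u_t+\xi_t)-b_t,\qquad\Psi_t=\langle u_t,\phi(u_t)\rangle\ge0.$$

Lemma 5(a) gives $|u_t|_1^q\le|u_t|_q^q\le\Psi_t+1$. Using Lemma 5(b) and $q>1$, we get

$$\langle u_t,b_t\rangle\ge\tfrac12\Psi_t-C|u_t|_1\ge\tfrac14\Psi_t-C.\tag{7}$$

Parts (a) and (b) also give

$$|b_t|_p^2\le C\big(1+\kappa^{2-4/p}\Psi_t^{2/p}\big)\le C\kappa^{2-4/p}(1+\Psi_t).\tag{8}$$

**One window.** Let $k=\lceil\kappa^{q-1}\rceil\le2\kappa^{q-1}$. Consider $l\le k$ consecutive steps, relabeled $0,\dots,l-1$, and put

$$A=\kappa^\gamma\Big(k+\sum_{t<l}\mathbb E\Psi_t\Big).$$

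By (8) and (2), we have $k\sum_{t<l}\mathbb E|b_t|_p^2\le CA$. Apply (4) to each coordinate, using Lemma 5(c). For $j\le l$, this gives

$$\mathbb E\Big|\sum_{t<j}\zeta_t\Big|_p^2\le\Big(\sum_i\mu_i\,\mathbb E\Big|\sum_{t<j}\zeta_t^{(i)}\Big|^p\Big)^{2/p}\le C\big(k\kappa^\gamma+k^{2/p}\kappa^{2/q}\big)\le Ck\kappa^\gamma.$$

The last step uses $k\ge\kappa^{q-1}$ and (2). Since $x_0-x_j=\sum_{t<j}(b_t+\zeta_t)$, it follows that $\mathbb E|x_j-x_0|_p^2\le CA$ for all $j\le l$. Consequently,

$$\sum_{t<l}\mathbb E|\langle u_t-u_0,b_t\rangle|\le\Lambda\sum_{t<l}\mathbb E\Big[\frac{|x_t-x_0|_p^2}{k}+k|b_t|_p^2\Big]\le C\Lambda A.$$

Now apply smoothness between $x_0$ and $x_l$. Because $\mathbb E\langle u_0,\zeta_t\rangle=0$,

$$\begin{aligned}\mathbb E[F(x_l)-F(x_0)]&\le-\sum_{t<l}\mathbb E\langle u_0,b_t\rangle+\frac\Lambda2\mathbb E|x_l-x_0|_p^2\\&\le-\sum_{t<l}\mathbb E\langle u_t,b_t\rangle+C\Lambda A.\end{aligned}$$

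Choose $c_1$ so that $C\Lambda\kappa^\gamma\le1/8$ in the last line. Then (7) yields

$$\mathbb E[F(x_l)-F(x_0)]\le-\frac18\sum_{t<l}\mathbb E\Psi_t+Ck.$$

**Summation.** Split the run into $\lceil T/k\rceil$ windows. The initial gap of $F$ is at most $\Delta/(\eta\delta^q)=L\Delta\kappa^\gamma/(c_1\delta^2)$, so

$$\sum_{t<T}\mathbb E\Psi_t\le C\Big(\frac{L\Delta\kappa^\gamma}{\delta^2}+T+k\Big).$$

Suppose $T\ge L\Delta\kappa^\gamma/\delta^2$. Then $T\ge\kappa^\gamma\ge k/2$, and therefore

$$\frac1T\sum_{t<T}\mathbb E\|g_t\|_q^q\le\frac{\delta^q}T\sum_{t<T}(\mathbb E\Psi_t+1)\le C_0\delta^q$$

for some $C_0\ge1$ depending only on $p$. Take $c_0=C_0^{-1/q}$. Since $\kappa^\gamma=\Gamma(K/c_0,n)\le c_0^{-4}\Gamma(K,n)$, the theorem follows. $\square$

**Lemma 4.** *Assume (6). Let $\xi$ be the mean of independent centered variables $X_1,\dots,X_n$ with $\mathbb E|X_j|^r\le K_0^r$. Then*

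$$\mathbb E\xi^2\le\kappa^\gamma,\qquad\mathbb E\big[|\xi|\mathbf 1_{|\xi|>\kappa}\big]\le C,\qquad\mathbb E\min\{|\xi|,\kappa\}^p\le C\kappa^{p-1}.$$

*Proof.* The first bound follows from $r\ge2$ and (6). For the others, let

$$X_j'=X_j\mathbf 1_{|X_j|\le n\kappa},\qquad\xi'=\frac1n\sum_j(X_j'-\mathbb EX_j'),\qquad\xi''=\xi-\xi'.$$

By (6), $\mathbb E|\xi''|\le2K_0^r(n\kappa)^{1-r}\le2$. If $r\ge p$, then $\mathbb E|X_j'|^p\le K_0^p$. If $r<p$, then $\mathbb E|X_j'|^p\le(n\kappa)^{p-r}K_0^r\le(n\kappa)^{p-1}$. In either case, (4) gives

$$\mathbb E|\xi'|^p\le C\big[(K_0^2/n)^{p/2}+n^{1-p}K_0^p+\kappa^{p-1}\big]\le C\kappa^{p-1},$$

where we used $n^{1-p}\le n^{-p/2}$ and $\gamma p/2\le p-1$.

The function $h(y)=\min\{y^p\kappa^{1-p},y\}$ is increasing on $[0,\infty)$ and satisfies $h(2y)\le2^ph(y)$. Thus

$$\mathbb Eh(|\xi|)\le2^p\big(\kappa^{1-p}\mathbb E|\xi'|^p+\mathbb E|\xi''|\big)\le C.$$

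Both $y\mathbf 1_{y>\kappa}$ and $\kappa^{1-p}\min\{y,\kappa\}^p$ are at most $h(y)$, which proves the two remaining bounds. $\square$

**Lemma 5.** *Let $\xi$ be as in Lemma 4, let $M=12\kappa$, and let $u\in\mathbb R$. Put $b=\mathbb E\phi(u+\xi)$ and $\zeta=\phi(u+\xi)-b$. Then:*

*(a) $|u|^q\le u\phi(u)+1$ and $|\phi(u)|^p\le C\kappa^{p-2}u\phi(u)$;*

*(b) $|b-\phi(u)|\le\frac12|\phi(u)|+C$;*

*(c) $\mathbb E\zeta^2\le9\kappa^\gamma$ and $\mathbb E|\zeta|^p\le C\kappa^{p-1}$.*

*Proof.* (a) For $|u|\ge1$, subadditivity of $y\mapsto y^{q-1}$ and $M\ge1$ give $|\phi(u)|\ge|u|^{q-1}$. This proves the first claim. For every $u$,

$$|\phi(u)|\le(M^{2-q}+1)|u|^{q-1}\le13\kappa^{2-q}|u|^{q-1}.$$

Raise this to the power $p-1$ and multiply by $|\phi(u)|$ to obtain the second claim.

(b) Both $\operatorname{clip}_M$ and $y\mapsto y-\operatorname{clip}_M(y)$ are 1-Lipschitz, and $|s(y)-s(y')|\le2|y-y'|^{q-1}$. Hence

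$$|\phi(u+\xi)-\phi(u)|\le\min\{|\xi|,2M\}+2|\xi|^{q-1}.\tag{9}$$

Suppose $|u|>M/2$. Since $\mathbb E|\xi|\le\kappa$, (9) gives $|b-\phi(u)|\le3\kappa\le|\phi(u)|/2$.

Suppose instead $|u|\le M/2$, so that $\phi(u)=u$. The difference $\phi(u+\xi)-(u+\xi)$ vanishes unless $|\xi|>6\kappa$. In that case its magnitude is $|y^{q-1}-y|\le\max\{1,y\}\le|\xi|$, where $y=(|u+\xi|-M)_+$. Lemma 4 now gives $|b-u|\le C$.

(c) We have $\mathbb E|\xi|^{(q-1)p}=\mathbb E|\xi|^q\le\kappa^{\gamma q/2}\le\kappa$. By Lemma 4, the right side of (9) therefore has $L^2$ norm at most $3\kappa^{\gamma/2}$ and $L^p$ norm at most $C\kappa^{1/q}$. Centering does not increase the $L^2$ norm and at most doubles the $L^p$ norm. $\square$

### A.2 Complete Proof for Theorem 2

Write $\Gamma=\Gamma(K,n)$. We build a normalized instance and rescale it at the end. The staircase function is supplied by Lemma 6, which follows the main argument.

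**Three noise laws.** If $\Gamma$ is below a sufficiently large absolute constant, use Case I. Otherwise, use Case II if $K^2/n\ge\Gamma/3$. If neither applies, the last term of $\Gamma$ is at least $\Gamma/3$, and we use Case III.

| Case | $m$ | Law of $X$ | $\nu$ | $k$ | $R$ |
|---|---|---|---|---|---|
| I | $1$ | $X=1$ | $2$ | $1$ | $1$ |
| II | $\lfloor K/8\rfloor$ | $\pm m$ with probability $(1\pm1/m)/2$ | $2$ | $m^2/n$ | $1$ |
| III | $\lfloor(K/8)^{r/(r-1)}\rfloor$ | $m$ with probability $1/m$, otherwise $0$ | $p$ | $\kappa^{q-1}$ | $\kappa^{2-4/q}$ |

In Case III, $\kappa$ denotes $m/n$. Choose the absolute constant so that $k\ge4$ in Case II and $\kappa\ge4$ in Case III. In Case III, (2) gives $k/R=\kappa^\gamma$. Thus, in all cases,

$$\mathbb EX=1,\qquad(\mathbb E|X-1|^r)^{1/r}\le K/4,\qquad R\le1,\qquad k/R\ge c\Gamma.\tag{10}$$

Realize $X$ as a function on $\mathbb Z_{2m}$ with the uniform measure. Let $\bar X$ be the mean of $n$ independent copies of $X$.

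**Coordinates.** Let $P=2n^2T$ and $\Omega=(\mathbb Z_{2m}^P)^T\times[Q]$, for a positive integer $Q$. Denote the first $T$ components of $\omega\in\Omega$ by $\omega_0,\dots,\omega_{T-1}\in\mathbb Z_{2m}^P$. Each element of $\Omega$ indexes a coordinate.

Every coordinate, including those added below, has mass $1/|\Omega|$. In this proof, inner products, gradients and the norms $|\cdot|_\nu$ refer to this measure.

In Cases I and II there are no other coordinates, and we put $b=\mathbf 1_\Omega$.

In Case III, for each nonzero value $y$ of $\bar X$, add a set of coordinates of total mass $\mathbb P[\bar X=y]/y$. These masses are rational, so a suitable $Q$ makes the cardinalities integers. Let $b$ equal $y$ on the set added for $y$, and $0$ on $\Omega$. Every nonzero value of $\bar X$ is at least $\kappa$, so

$$|b|_q^q=\mathbb E\bar X^{q-1}\le\kappa^{q-2}\,\mathbb E\bar X=\kappa^{q-2}.$$

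In all cases, $d\le2|\Omega|$ and $|b|_q\le\sqrt R$.

For $v\in\mathbb R^d$, regard its restriction to $\Omega$ as a random variable and define

$$\Pi_\tau v=\mathbb E_\Omega[v\mid\omega_\tau]-\mathbb E_\Omega v.$$

The $\Pi_\tau$ are mutually orthogonal projections on $L^2(\Omega)$, and each has norm at most 2 on $L^\infty(\Omega)$. Riesz–Thorin interpolation, applied to $v\mapsto(\Pi_\tau v)_\tau$, shows that this map has norm at most 2 from $L^\nu$ to $L^\nu$. Since $\Omega$ has mass one and $\nu\le p$,

$$\Big(\sum_\tau|\Pi_\tau v|_\nu^\nu\Big)^{1/\nu}\le2|v|_p.\tag{11}$$

**The response of the method.** Call a vector *$\tau$-typical* if its restriction to $\Omega$ is a function of $\omega_\tau$ with the law of $\bar X$, and it equals $b$ outside $\Omega$. All typical vectors, for all $\tau$, are permutations of one another.

By permutation symmetry, there is therefore a scalar function $H_t$ on the support of $\bar X$ with the following property. Whenever the mini-batch gradient at time $t$ is $-y$ with $y$ typical, the step is $H_t(y)$, applied coordinate-wise. By sign symmetry, $H_t$ is odd in Case II, and $H_t(0)=0$ in Case III. Define

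$$D_t=\mathbb EH_t(\bar X),\qquad\rho_t=\big(\mathbb E|H_t(\bar X)-D_t|^\nu\big)^{1/\nu},\qquad z_t=\sum_{\tau<t}D_\tau.$$

These numbers are determined before the objective is chosen. If $y$ is $\tau$-typical, the step $v=H_t(y)$ satisfies

$$\langle\mathbf 1_\Omega,v\rangle=\langle b,v\rangle=D_t,\qquad|\Pi_\tau v|_\nu=\rho_t,\qquad\Pi_{\tau'}v=0\quad(\tau'\ne\tau).\tag{12}$$

In Case III, the identity $\langle b,v\rangle=D_t$ follows from the choice of masses and $H_t(0)=0$.

We claim that in Cases II and III,

$$\rho_t\ge\tfrac12k^{1-1/\nu}R^{-1/2}|D_t|.\tag{13}$$

In Case II, let $\mathcal L$ be the likelihood ratio of $n$ independent copies of $-X$ with respect to $n$ independent copies of $X$. Since $k=m^2/n\ge4$,

$$\operatorname{Var}\mathcal L=\Big(1+\frac4{m^2-1}\Big)^n-1\le e^{16/(3k)}-1\le\frac{16}k.$$

Oddness gives $\operatorname{Cov}(H_t(\bar X),\mathcal L)=-2D_t$. Cauchy–Schwarz then yields $2|D_t|\le4\rho_t/\sqrt k$, which is (13).

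In Case III, $\mathbb P[\bar X\ne0]\le1/\kappa$. Hölder's inequality gives

$$|D_t|\le\kappa^{-1/q}\big(\mathbb E|H_t(\bar X)|^p\big)^{1/p}\le\kappa^{-1/q}(\rho_t+|D_t|).$$

Since $\kappa^{1/q}\ge2$, we obtain $\rho_t\ge\frac12\kappa^{1/q}|D_t|$. This is (13), because $k^{1/q}R^{-1/2}=\kappa^{1/q}$.

**The objective.** For $0\le t<T$, let

$$\mathcal S_t=\big\{x:\ \langle\mathbf 1_\Omega,x\rangle=\langle b,x\rangle=z_t,\ \ |\Pi_\tau x|_\nu=\rho_\tau\mathbf 1_{\tau<t}\text{ for all }\tau\big\}.$$

Take $B$ from Lemma 6 and define

$$F(x)=\begin{cases}B(x)-\langle b,x\rangle&\text{in Cases I and II},\\ \sin\langle b-\mathbf 1_\Omega,x\rangle+2\big(B(x)-\langle b,x\rangle\big)&\text{in Case III}.\end{cases}$$

Lemma 6 and $|b-\mathbf 1_\Omega|_q\le2$ show that $\nabla F$ is $C_1$-Lipschitz, where $C_1$ depends only on $p$. By (10),

$$F(0)-\inf F\le2+4R(1+T/k)\le6+CT/\Gamma.\tag{14}$$

At every point of every $\mathcal S_t$, the vector $-\nabla F$ equals $1$ on $\Omega$ and $b$ outside $\Omega$. In particular, $|\nabla F|_q\ge1$ there.

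**The oracle.** Let $\tau(x)$ be the least $\tau$ with $\rho_\tau>0$ and $\Pi_\tau x=0$, or $0$ if there is none. For each sample, draw $(\alpha,\beta)$ uniformly from $[P]\times\mathbb Z_{2m}$ and return

$$\nabla F(x)+\mathbf 1_\Omega-Y,\qquad Y(\omega)=X\big(\omega_{\tau(x),\alpha}+\beta\big),$$

with $Y=0$ outside $\Omega$. Each coordinate of the noise is either zero or distributed as $1-X$, so the oracle is unbiased.

With probability at least $1-T\binom n2/P\ge3/4$, the $n$ indices $\alpha$ are distinct within each batch. On this event we show by induction that $x_t\in\mathcal S_t$ for all $t<T$. Clearly $x_0=0\in\mathcal S_0$. If $x_t\in\mathcal S_t$, the negative mini-batch gradient is $\tau(x_t)$-typical. There are two possibilities:

- If $\rho_t>0$, then $\tau(x_t)=t$, and (12) gives $x_{t+1}\in\mathcal S_{t+1}$.
- If $\rho_t=0$, then every $\Pi_\tau$ annihilates the step, and (12) gives the same conclusion.

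**Rescaling.** Set

$$x=\frac{L|\Omega|^{1/p}}{2C_1\epsilon}\,\theta,\qquad f(\theta)=\frac{4C_1\epsilon^2}{L}F(x).$$

This change of variables does not depend on the method and preserves the class of symmetric memoryless methods. We apply the construction above to the method expressed in the variable $x$.

The ordinary gradient is $\nabla f=2\epsilon|\Omega|^{-1/q}\nabla F$, and we scale the oracle by the same factor. Then $\nabla f$ is $L$-Lipschitz, and $\|\nabla f\|_q=2\epsilon|\nabla F|_q\ge2\epsilon$ on every $\mathcal S_t$.

By (10) and $d\le2|\Omega|$, each noise coordinate has $L^r$ norm at most $\frac12K\epsilon|\Omega|^{-1/q}\le K\epsilon d^{-1/q}$. Finally, (14) gives $f(0)-\inf f\le\Delta$ when the constant $c$ in the theorem is small enough. $\square$

**Lemma 6 (Staircase).** *In the setting above, there is a $C^2$ function $B:\mathbb R^d\to\mathbb R$ such that:*

*(a) $|B(x)-\langle b,x\rangle|\le R(1+T/k)$ for all $x$;*

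*(b) $\nabla B=0$ on $\mathcal S_t$ for every $t<T$;*

*(c) $|\nabla B(x)-\nabla B(x')|_q\le C|x-x'|_p$ for all $x,x'$.*

*Proof.* Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$. Let $\psi=0$ on $(-\infty,0.4]$ and $\psi=1$ on $[0.6,\infty)$. Let $\chi=1$ on $[-0.1,0.1]$ and $\chi=0$ outside $(-0.2,0.2)$. Put

$$W(y,y')=\psi(y)+\chi(y-y')\big(\psi(y')-\psi(y)\big).$$

This function takes values in $[0,1]$ and has bounded first and second derivatives. It equals $0$ for $y\le0.2$, equals $1$ for $y\ge0.8$, and equals $\psi(y')$ when $|y-y'|\le0.1$.

Partition $\mathbb R$ into the intervals $I_i=[iR,(i+1)R)$, $i\in\mathbb Z$. Call $I_i$ *crowded* if $z_t\in I_i$ for more than $k$ indices $t<T$. At most $T/k$ intervals are crowded.

*Recovering the position within an interval.* Fix an uncrowded $I_i$. If it is never visited, set $Z_i=0$. Otherwise, let $t_1<\dots<t_l$ be its visit times, where $l\le k$, and put $e_j=z_{t_{j+1}}-z_{t_j}$ for $j<l$.

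The segment between $z_{t_j}$ and $z_{t_{j+1}}$ lies in $I_i$, so it contains no $z_t$ with $t_j<t<t_{j+1}$. Some single step must therefore cross the whole segment. That is, there is $\tau_j\in[t_j,t_{j+1})$ with $|D_{\tau_j}|\ge|e_j|$. These indices are distinct.

Let $J=\{j:|e_j|\ge R/(10k)\}$, and define

$$Z_i(x)=z_{t_1}+\sum_{j\in J}e_j\,\psi\big(|\Pi_{\tau_j}x|_\nu/\rho_{\tau_j}\big).$$

In Case I the sum is empty. In the other cases, (13) shows that the denominators are positive.

Near a point of $\mathcal S_{t_h}$, the $j$-th factor $\psi$ is constant and equals $\mathbf 1_{j<h}$. Thus $Z_i$ is locally constant there. The omitted increments have total magnitude less than $R/10$, so

$$|Z_i-z_{t_h}|<R/10\quad\text{on }\mathcal S_{t_h}.\tag{15}$$

*Derivatives of $Z_i$.* Away from zero, $N(y)=|y|_\nu$ is $C^2$ and satisfies

$$|\mathrm dN[v]|\le|v|_\nu,\qquad0\le\mathrm d^2N[v,v]\le(\nu-1)|v|_\nu^2/N(y).$$

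Since $\psi$ vanishes on $(-\infty,0.4]$, the function $Z_i$ is $C^2$ everywhere. For $j\in J$, (13) and $|e_j|\ge R/(10k)$ give

$$\frac{|e_j|}{\rho_{\tau_j}}\le2\sqrt R\,k^{1/\nu-1},\qquad\frac{|e_j|}{\rho_{\tau_j}^2}\le40\,k^{2/\nu-1}.$$

Using Hölder's inequality, $|J|\le k$ and (11), we obtain

$$\begin{aligned}|\mathrm dZ_i[v]|&\le C\sqrt R\,k^{1/\nu-1}\sum_{j\in J}|\Pi_{\tau_j}v|_\nu\le C\sqrt R\,|v|_p,\\ |\mathrm d^2Z_i[v,v]|&\le Ck^{2/\nu-1}\sum_{j\in J}|\Pi_{\tau_j}v|_\nu^2\le C|v|_p^2.\end{aligned}\tag{16}$$

*Assembling $B$.* Define $(B_i)_{i\in\mathbb Z}$ by $B_0=0$, with $B_{i+1}-B_i=0$ if $I_i$ is crowded and $B_{i+1}-B_i=R$ otherwise. On the slab $\{x:\langle b,x\rangle\in I_i\}$, set $B(x)=B_i$ if $I_i$ is crowded. Otherwise, set

$$B(x)=B_i+R\,W\Big(\frac{\langle b,x\rangle}R-i,\ \frac{Z_i(x)}R-i\Big).$$

Adjacent pieces equal the same constant near their common boundary, so $B$ is $C^2$.

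Since $|B_i-iR|\le RT/k$ and $0\le W\le1$, part (a) holds.

Part (b) is immediate in crowded slabs. In an uncrowded slab, (15) shows that $B=B_i+R\psi(Z_i/R-i)$ near each point of $\mathcal S_t$, and this is locally constant.

Finally, $|b|_q\le\sqrt R$ and (16) give

$$|\mathrm d^2B[v,v]|\le\frac CR\big(|\langle b,v\rangle|+|\mathrm dZ_i[v]|\big)^2+C|\mathrm d^2Z_i[v,v]|\le C|v|_p^2.$$

Polarization and integration along a segment prove (c). $\square$

### A.3 Complete Proof for Theorem 3

Put $\delta=\epsilon/8$, $\xi_t=\tilde g_t-g_t$ and $e_t=m_{t+1}-g_t$. For a sequence of random vectors, define the norm

$$[Z]=\Big(\frac1T\sum_{t<T}\mathbb E\|Z_t\|_q^q\Big)^{1/q}.$$

Write $[m]$ for the norm of $(m_{t+1})_{t<T}$, and let $y=[m]/\delta$. Unrolling (5) gives

$$e_t=-(1-a)^{t+1}g_0+a\sum_{j=0}^t(1-a)^{t-j}\xi_j+\sum_{j=1}^t(1-a)^{t-j+1}(g_{j-1}-g_j).$$

We bound the norms of the three terms in turn.

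1. Since $aT\ge4L\Delta/\delta^2\ge1$, the first has norm at most $\sqrt{2L\Delta}\,(aT)^{-1/q}\le\sqrt{2L\Delta/(aT)}\le\delta$.
2. Coordinate $i$ of the second has second moment at most $a\sigma_i^2/n$. Since $q<2$, its norm is at most $\sqrt{a/n}\,\|\vec\sigma\|_q\le\delta$.
3. We have $\|g_j-g_{j-1}\|_q\le L\eta\|m_j\|_q^{q-1}$. By Minkowski's and Jensen's inequalities, the third has norm at most $(L\eta/a)[m]^{q-1}=\delta y^{q-1}/4$.

Hence $[e]\le\delta(2+y^{q-1}/4)$. Smoothness gives

$$f(\theta_{t+1})\le f(\theta_t)-\eta\|m_{t+1}\|_q^q+\eta\|e_t\|_q\|m_{t+1}\|_q^{q-1}+\frac{L\eta^2}2\|m_{t+1}\|_q^{2q-2}.$$

Take expectations and sum over $t$. Hölder's and Jensen's inequalities, with $2q-2\le q$, yield

$$[m]^q\le\frac\Delta{\eta T}+[e]\,[m]^{q-1}+\frac{L\eta}2[m]^{2q-2}.$$

With the stated parameters, this implies $y^q\le1+2y^{q-1}+\frac38y^{2q-2}$. If $y\ge1$, dividing by $y^{q-1}$ gives $y\le3+\frac38y$. Thus $y\le24/5$ in every case, and

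$$[g]\le[m]+[e]\le\Big(\frac{24}5+2+\frac65\Big)\delta=\epsilon.\qquad\square$$

## B. Two Forms of $\ell_p$ Smoothness

Let $E(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Luo et al. assume $|E(x,y)|\le\frac L2\|y-x\|_p^2$. Our Assumption 1 implies this by integration.

Conversely, for any $h$ with $\|h\|_p=\|y-x\|_p$, their assumption gives

$$\langle\nabla f(y)-\nabla f(x),h\rangle=E(x,y+h)-E(x,y)-E(y,y+h)\le3L\|y-x\|_p^2.$$

So $\nabla f$ is $3L$-Lipschitz. Theorems 1 and 3 therefore hold under their smoothness assumption with $L$ replaced by $3L$, and Theorem 2 holds unchanged.
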